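\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,array}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dLL}{d_{\mathrm{LL}}}

\title{Parameter structure and sharp dimension bounds of the Grassmann distribution for categorical and ordinal variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the parameter matrices for which the Grassmann distribution is supported on the dummy encodings of categorical and ordinal variables, assuming that no dummy variable is constant.
The sufficient structure proposed by Arai is an extreme case of this characterization.
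We give a larger, two-sided structure, together with a diagonally dominant parametrization that contains Arai's and keeps all probabilities nonnegative.
We then bound the dimension of the set of all Grassmann distributions that are positive exactly on the valid encodings.
The upper and lower bounds differ by a term that does not grow with the numbers of categories or levels, and each bound is attained.
For $f$ ordinal variables with $m+1$ levels each, Arai's model has dimension $mf^2-f+1$.
The two-sided model adds $(m-1)^2\lfloor f^2/4\rfloor$ dimensions, and this is the maximum possible.
For categorical variables with at least four categories each, the maximum equals the dimension of the second-order log-linear model.
In that case, outside a set of smaller dimension, every such distribution comes from a loop-free Markov chain.
\end{abstract}

\noindent\textbf{Keywords:} Grassmann distribution, determinantal point process, $P_0$-matrix, model dimension

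\section{Introduction}
Questionnaire items, demographic attributes and residues in biological sequences take finitely many values, which may or may not be ordered.
A joint distribution for such variables should describe their association, and it should remain computable when the variables are many.
The log-linear model with second-order interactions meets the first requirement~\cite{Agresti}.
If the $j$th variable is encoded by $q_j$ dummy variables, this model has dimension
\begin{align}
 \dLL=\sum_j q_j+\sum_{j<k}q_jq_k, \label{eq:dLL}
\end{align}
but its normalization constant is a sum over exponentially many states.

Determinantal models meet the second requirement.
The Grassmann distribution for binary variables~\cite{Arai2021} has probabilities, marginals and conditionals given by determinants.
It is the same object as a determinantal point process with a nonsymmetric kernel, whose validity and identification are studied in~\cite{Poinas,Chatterjee,GourierouxLu}.
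To apply it to categorical and ordinal variables, one must give probability zero to the patterns of dummy variables that encode no value.
Arai~\cite{Arai2023} found a structure of the parameter matrix that is sufficient for this purpose, and a diagonally dominant parametrization of it with nonnegative probabilities.
He also observed that the structure has too few parameters when the variables take many values.
In fact, the cross-covariance matrix of any two variables has rank at most one in his model.
The same is true of Kenyon's multideterminantal measures~\cite[Eq.~(4)]{Kenyon}.

Another source of examples is Borodin's theorem that the trajectory of a loop-free Markov chain is a determinantal point process~\cite{Borodin}.
Such trajectories satisfy exclusion constraints for a different reason.
To our knowledge, earlier work does not say which parameter matrices realize the encodings, or how flexible a Grassmann distribution for these variables can be.

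In this paper, we answer the first question when no dummy variable is constant, and we give sharp bounds for the second.
Proposition~\ref{prop:structure} replaces Arai's sufficient structure by a necessary and sufficient one.
Proposition~\ref{prop:dominant} extends his nonnegative parametrization to a larger, two-sided structure.
Proposition~\ref{prop:dimension}, the main result, concerns all Grassmann distributions that give positive probability to every combination of values.
For $f$ variables, it determines their dimension up to an additive term of at most $\binom{f-1}{2}$.
It gives the exact dimension for ordinal variables with a common number of levels, where the two-sided parametrization is optimal.
It also gives the exact dimension for categorical variables with at least four categories, where Borodin's chains account for all distributions outside a set of smaller dimension.

Section~\ref{sec:param} contains the characterization, examples and the nonnegative parametrization.
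Section~\ref{sec:flex} proves the dimension bounds and compares the models, and Sec.~\ref{sec:conclusion} concludes.
Standard identities and three auxiliary lemmas are collected in the appendices.

As in~\cite{Arai2023}, ``categorical'' means nominal.
We count binary variables as categorical, so that an ordinal variable has at least three levels.
All parameter matrices are real, and $\mathcal{P}_0$ is the set of matrices with no negative principal minor.
Dimension means the dimension of a semialgebraic set~\cite{BCR}.

\section{Parametrization of the admissible patterns}\label{sec:param}
We begin with the general form of the parameter matrix.
We then describe two families of this form, and give explicit conditions for nonnegative probabilities.

\subsection{Necessary and sufficient structure of the parameter matrix}
Let $\xi_j\in\{0,1,\dots,q_j\}$, $j=1,\dots,f$, be the variables.
We encode $\xi_j$ by $q_j$ dummy variables with consecutive indices $R_j$, and put $q=\sum_jq_j$ and $R=\{1,\dots,q\}$.
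The $l$th dummy variable in $R_j$ indicates $\xi_j=l$ for a categorical variable, and $\xi_j\ge l$ for an ordinal variable.
A pattern $\mathbf{y}\in\{0,1\}^q$ is \emph{admissible} if it arises in this way.

We write $H_{ST}$ or $H[S,T]$ for the submatrix with rows $S$ and columns $T$, and $I_F$ for the diagonal matrix with ones on $F$ and zeros elsewhere.
For an invertible matrix $\Lambda=\Sigma^{-1}$, put
\begin{align}
 L=\Lambda-I,\qquad K=I-\Sigma=L\Lambda^{-1}.
\end{align}
In the convention of~\cite{Arai2023}, the Grassmann distribution gives the indicator vector of $S\subseteq R$ the weight
\begin{align}
 p(\bm{1}_S)=\frac{\det L_{SS}}{\det\Lambda}. \label{eq:weights}
\end{align}
These weights sum to one, and they are probabilities exactly when $L\in\mathcal{P}_0$.

The two encodings can be treated together.
A categorical variable with $q_j\ge2$ has one \emph{exclusion set}, $Q=R_j$, for which we put $F=\emptyset$.
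An ordinal variable has the exclusion sets $Q=\{s,s+1\}\subseteq R_j$, for which we put $F=\{s\}$.
Let $\mathbf{y}^F$ be obtained by replacing $y_s$ with $1-y_s$ for $s\in F$.
Then $\mathbf{y}$ is admissible if and only if, for every exclusion set $Q$, at most one component of $\mathbf{y}^F$ in $Q$ equals one.

\begin{proposition}\label{prop:structure}
Suppose that $\Sigma_{ss}\notin\{0,1\}$ for all $s$.
The weights in Eq.~(\ref{eq:weights}) vanish on all inadmissible patterns if and only if every exclusion set $Q$ admits a partition $R\setminus Q=\cA_Q\sqcup\cB_Q$, with empty parts allowed, such that
\begin{align}
 \rank L[Q\cup\cA_Q,\;Q\cup\cB_Q]&\le1 &&\text{for categorical } Q=R_j, \label{eq:cat}\\
 L[\{s+1\}\cup\cA_Q,\;\{s+1\}\cup\cB_Q]&=O &&\text{for ordinal } Q=\{s,s+1\}. \label{eq:ord}
\end{align}
In both cases, the condition is equivalent to
\begin{align}
 \rank\,(K-I_F)[Q\cup\cA_Q,\;Q\cup\cB_Q]\le1. \label{eq:Krank}
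\end{align}
The assumption on $\Sigma_{ss}$ is used only for necessity.
\end{proposition}

For $|Q|=2$, a condition of this kind also follows from the rank formula for a matrix with independent indeterminate entries; see~\cite{Lovasz,Murota}.
The direct proof below gives one partition for a whole categorical variable.

\begin{proof}
Fix $Q$ and drop the subscripts of $\cA_Q$ and $\cB_Q$.
For a vector $x$, put $w=Lx$ and $x'=\Lambda x=x+w$, so that $w=Kx'$.
The equations $x'_{\cA}=0$ and $((K-I_F)x')_{Q\cup\cA}=0$ are equivalent to $x_{\cA\cup F}=0$ and $w_{(Q\setminus F)\cup\cA}=0$.
Comparing the dimensions of the solution spaces gives
\begin{align}
 \rank\,(K-I_F)[Q\cup\cA,\,Q\cup\cB]=|F|+\rank L[(Q\setminus F)\cup\cA,\,(Q\setminus F)\cup\cB].
\end{align}
Hence Eq.~(\ref{eq:Krank}) is equivalent to Eq.~(\ref{eq:cat}) or (\ref{eq:ord}).

Let $H=(I-2I_F)(K-I_F)$, which differs from $K-I_F$ only in the signs of rows.
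By Eq.~(\ref{eq:flip}) and inclusion--exclusion, the weights vanish on all patterns that violate the constraint of $Q$ if and only if
\begin{align}
 \det H_{SS}=0\qquad\text{whenever } |S\cap Q|\ge2. \label{eq:vanish}
\end{align}
Suppose that Eq.~(\ref{eq:Krank}) holds.
Deleting the rows in $\cB$ and the columns in $\cA$ from $H_{SS}$ leaves a matrix of rank at most one.
Thus $\rank H_{SS}\le1+|S\setminus Q|$, which gives Eq.~(\ref{eq:vanish}).

Conversely, assume Eq.~(\ref{eq:vanish}).
Let $T=R\setminus Q$, let $Z=\diag(z_t)_{t\in T}$ consist of indeterminates, and define
\begin{align}
 \hat H=\begin{bmatrix}H_{QQ}&H_{QT}Z\\ H_{TQ}&I+H_{TT}Z\end{bmatrix},\qquad
 M=H_{QQ}-H_{QT}Z(I+H_{TT}Z)^{-1}H_{TQ}.
\end{align}
For $S\subseteq Q$, the Schur complement formula gives
\begin{align}
 \det(I+H_{TT}Z)\det M_{SS}=\sum_{T'\subseteq T}\det H[S\cup T',S\cup T']\prod_{t\in T'}z_t.
\end{align}
Therefore all principal minors of $M$ of order at least two vanish.
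The diagonal entries of $M$ are nonzero rational functions, because $M_{ss}$ equals $H_{ss}\ne0$ at $Z=O$.

Put $m_{ab}=M_{ab}/M_{aa}$.
The minors of order two give $m_{ab}m_{ba}=1$.
Those of order three give $\tau+\tau^{-1}=2$ for $\tau=m_{ab}m_{bc}m_{ca}$, so $\tau=1$.
For a fixed $r\in Q$, it follows that $M_{ab}M_{rr}=M_{ar}M_{rb}$ for all $a,b\in Q$.

Now let $Q'=Q\setminus\{r\}$ and $H'_{ab}=H_{ab}-H_{ar}H_{rb}/H_{rr}$.
We have shown that eliminating first $T$ and then $r$ from $\hat H$ gives a zero Schur complement.
Eliminating them in the opposite order gives
\begin{align}
 H'_{Q'Q'}-H'_{Q'T}Z(I+H'_{TT}Z)^{-1}H'_{TQ'}=O.
\end{align}
By Lemma~\ref{lem:walk}, the directed graph of $H'$ has no walk of positive length from $Q'$ to $Q'$ with interior vertices in $T$.
Let $\cA$ be the set of vertices of $T$ that can be reached from $Q'$ through $T$, and let $\cB=T\setminus\cA$.
Then $H'[Q'\cup\cA,\,Q'\cup\cB]=O$, which is Eq.~(\ref{eq:Krank}).
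\end{proof}

The matrices of Proposition~1 in~\cite{Arai2023} satisfy these conditions with $\cA_Q=\emptyset$ for every $Q$.
Their transposes have $\cB_Q=\emptyset$ and give the same distributions.
New distributions appear when the choice differs between variables, or when both parts are nonempty.

\subsection{Examples of the general structure}
\subsubsection{Two-sided structure}
For a set $W$ of variables, put $R_W=\bigcup_{j\in W}R_j$ and $q_W=|R_W|$.
Let $E_W$ be the $q_W\times|W|$ matrix whose $j$th column is the indicator of $R_j$ for a categorical variable, and of $\{\min R_j\}$ for an ordinal variable.
Let $J_W$ be the $q_W\times q_W$ matrix with ones at the positions $(s+1,s)$ inside each ordinal variable and zeros elsewhere.

We divide the variables into two groups $U$ and $V$, and consider
\begin{align}
 L=\begin{bmatrix}L_U^T&X\\ E_V\Gamma E_U^T&L_V\end{bmatrix},\qquad
 L_W=E_W\Theta_W-J_W\quad(W=U,V). \label{eq:twosided}
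\end{align}
Here $\Theta_W$ is $|W|\times q_W$, $X$ is $q_U\times q_V$, and $\Gamma$ is $|V|\times|U|$, all with arbitrary entries.
These matrices $L$ form an affine space $\cL(U,V)$.
They satisfy Proposition~\ref{prop:structure} with $\cB_Q=\emptyset$ for the variables in $U$ and $\cA_Q=\emptyset$ for those in $V$.
Arai's structure is the case $U=\emptyset$.

Let $\bm{1}_S$ be admissible.
Write $U_+$ and $V_+$ for the variables of each group with $\xi_j\ne0$, and $s_j$ for the $\xi_j$th index in $R_j$.
Then
\begin{align}
 \det L_{SS}=\det\begin{bmatrix}
 \bigl((\Theta_U)_{k s_j}\bigr)_{j,k\in U_+}&\bigl(X_{s_js_k}\bigr)_{j\in U_+,\,k\in V_+}\\[2pt]
 \bigl(\Gamma_{jk}\bigr)_{j\in V_+,\,k\in U_+}&\bigl((\Theta_V)_{j s_k}\bigr)_{j,k\in V_+}
 \end{bmatrix}. \label{eq:reduced}
\end{align}
For categorical variables this is immediate.
For an ordinal variable in $V$ at level $l$, move its $l$th column in front of its first $l-1$ columns, and expand along its rows $2,\dots,l$.
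Each step contributes the sign $(-1)^{l-1}$, and only its first row and $l$th column remain.
Ordinal variables in $U$ are handled by transposition.
Thus the distribution of $(\xi_1,\dots,\xi_f)$ in this structure does not depend on the encoding.
For $U=\emptyset$, Eq.~(\ref{eq:reduced}) is a determinant of the kind used by Kenyon~\cite{Kenyon}.

\subsubsection{One categorical and one ordinal variable}
Arai illustrates the limits of his model with a four-category variable and a four-level ordinal variable.
Let $(\pi_{ab})_{a,b=0}^3$ be any joint probability table with $\pi_{00}>0$.
Put $\theta_a=\pi_{a0}/\pi_{00}$, $\theta'_b=\pi_{0b}/\pi_{00}$ and $x_{ab}=\theta_a\theta'_b-\pi_{ab}/\pi_{00}$, and take
\begin{align}
 L=\left[\begin{array}{ccc|ccc}
 \theta_1&\theta_1&\theta_1&x_{11}&x_{12}&x_{13}\\
 \theta_2&\theta_2&\theta_2&x_{21}&x_{22}&x_{23}\\
 \theta_3&\theta_3&\theta_3&x_{31}&x_{32}&x_{33}\\ \hline
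 1&1&1&\theta'_1&\theta'_2&\theta'_3\\
 0&0&0&-1&0&0\\
 0&0&0&0&-1&0
 \end{array}\right].
\end{align}
By Eq.~(\ref{eq:reduced}), the minor for $(\xi_1,\xi_2)=(a,b)$ equals $\pi_{ab}/\pi_{00}$.
The two-sided structure therefore reproduces the whole table.

\subsubsection{Path models}\label{sec:path}
The next family applies Borodin's construction~\cite[Theorems~1.1, 1.3 and 2.1]{Borodin} to a particular acyclic graph.
Fix an order of the variables.
The vertices of the graph are $R$, a source and a sink.
For a categorical variable, every vertex of $R_j$ is both an entrance and an exit.
For an ordinal variable, number its vertices $1,\dots,m$ and choose one of two forms:
\begin{itemize}
\item \emph{forward}: arcs $2\to3\to\dots\to m$, entrances $1$ and $2$, and all vertices as exits;
\item \emph{backward}: arcs $m\to\dots\to3\to2$, all vertices as entrances, and exits $1$ and $2$.
\end{itemize}
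Add arcs from the source to the sink and to every entrance.
Also add arcs from every exit to the sink and to every entrance of a later variable.
Give all arcs positive transition probabilities, and run the Markov chain from the source.

A path meets an ordinal variable in $\{1\}$, in $\emptyset$, or in $\{2,\dots,l\}$ with $l\ge2$.
After the first indicator of that variable is flipped, these sets encode the levels $0$, $1$ and $l$, respectively.
Hence the paths correspond one-to-one to the admissible patterns.
We call the resulting family of distributions a \emph{path model}.

For completeness, we check that these are Grassmann distributions.
Let $P$ be the transition matrix on $R$, which is nilpotent.
Let $\bm{\pi}$ and $\bm{\omega}$ be the vectors of transition probabilities from the source and to the sink, and let $\pi_0$ be the probability of the direct arc.
For $L'=\bm{\omega}\bm{\pi}^T/\pi_0-P$ and a diagonal matrix $Z$,
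\begin{align}
 \pi_0\det(I+ZL')=\pi_0+\bm{\pi}^T(I-ZP)^{-1}Z\bm{\omega}.
\end{align}
The right-hand side is the probability generating function of the visited set.
The indicators of this set thus have a Grassmann distribution, and so do the flipped indicators, by Appendix~\ref{app:identities}.

The distribution determines the transition probabilities.
The dimension of the model is therefore the number of arcs minus $q+1$.
Let $\mathrm{in}_j$ and $\mathrm{out}_j$ be the numbers of entrances and exits of variable $j$.
These two numbers and the number of its internal arcs add up to $2q_j$, so the dimension is
\begin{align}
 q+\sum_{j\text{ before }k}\mathrm{out}_j\,\mathrm{in}_k. \label{eq:pathdim}
\end{align}

\subsection{Two-sided diagonally dominant parametrization}
Path models have nonnegative probabilities by construction, whereas Eq.~(\ref{eq:twosided}) needs a further condition.
Within each group we use the matrices of Proposition~2 in~\cite{Arai2023}.
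We join the two groups by a small-gain argument of the kind familiar from control theory.

For $W=U,V$, let $C_W=(c_{st})$ be a $q_W\times q_W$ matrix of the following form.
If $s$ is not the last index of its variable, row $s$ has $c_{ss}=-c_{s,s+1}>0$ and zeros elsewhere.
If $s$ is the last index, then $c_{ss}>\sum_{t\ne s}|c_{st}|$.
Let $G_W=(g_{jt})$ be a $|W|\times q_W$ matrix with nonnegative margins
\begin{align}
 \eta_j=g_{j,\min R_j}-\sum_{t\ne\min R_j}|g_{jt}|\ge0,
\end{align}
and put $B_W=E_WG_W-J_WC_W$.

\begin{proposition}\label{prop:dominant}
The matrices $C_U$ and $C_V$ are invertible.
If $\Gamma$ and a $q_U\times q_V$ matrix $N$ satisfy
\begin{align}
 |\Gamma_{kj}|\le\eta_k\eta_j\quad(k\in V,\ j\in U),\qquad\sum_{s,t}|N_{st}|\le1, \label{eq:gain}
\end{align}
then
\begin{align}
 L=\begin{bmatrix}(B_UC_U^{-1})^T&C_U^{-T}NC_V^{-1}\\ E_V\Gamma E_U^T&B_VC_V^{-1}\end{bmatrix} \label{eq:dominant}
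\end{align}
belongs to $\cL(U,V)\cap\mathcal{P}_0$.
The resulting distributions that are positive on all admissible patterns form a set of dimension
\begin{align}
 fq-f+1+(q_U-|U|)(q_V-|V|). \label{eq:twodim}
\end{align}
The dimension is the same if $L$ ranges over all of $\cL(U,V)\cap\mathcal{P}_0$.
\end{proposition}

The case $U=\emptyset$ contains Arai's parametrization, and shows that his model has dimension $fq-f+1$.

\begin{proof}
We first work in one group and omit its subscript.
If $Cv=0$, then $v$ is constant on each $R_j$.
The last row of a variable on which $|v|$ is largest then forces $v=0$.
Hence $C$ is invertible, and $BC^{-1}=E\,GC^{-1}-J$ shows that $L\in\cL(U,V)$.
To prove $L\in\mathcal{P}_0$, we may assume that all $\eta_j>0$, since the entries $g_{j,\min R_j}$ can be increased slightly and $\mathcal{P}_0$ is closed.

Let $D=\diag(d_s)$ be positive.
We claim that, for $\tau\ge0$,
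\begin{align}
 (B+DC)v=Eh,\quad|h_j|\le\tau\eta_j\ \text{ for all }j\qquad\Longrightarrow\qquad\|v\|_\infty\le\tau. \label{eq:maxprinciple}
\end{align}
This is a quantitative form of the maximum argument in~\cite{Arai2023}.
Suppose that $\mu=\|v\|_\infty>\tau$.
After changing the signs of $v$ and $h$ if necessary, let $s\in R_j$ be the smallest index with $v_s=\mu$.
Then $(Cv)_s\ge0$.
If $s=\min R_j$, row $s$ reads $(Gv)_j+d_s(Cv)_s=h_j$, which is impossible because $(Gv)_j\ge\eta_j\mu>h_j$.
Otherwise $(Cv)_{s-1}<0$.
For a categorical variable, rows $s-1$ and $s$ give $d_{s-1}(Cv)_{s-1}=d_s(Cv)_s$.
For an ordinal variable, row $s$ gives $(Cv)_{s-1}=d_s(Cv)_s$.
Both contradict the signs, and the claim follows.

Taking $\tau=0$ shows that $D_W+L_W=(B_W+D_WC_W)C_W^{-1}$ is invertible for every positive diagonal $D_W$.
Its determinant is positive for large $D_W$, and hence always positive.
The claim also shows that
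\begin{align}
 \Phi_W=(B_W+D_WC_W)^{-1}E_W\diag(\eta_j)_{j\in W}
\end{align}
does not increase the maximum norm.
Put $\tilde\Gamma_{kj}=\Gamma_{kj}/(\eta_k\eta_j)$ and $D=\diag(D_U,D_V)$.
The Schur complement formula and the identity $\det(I-YY')=\det(I-Y'Y)$ give
\begin{align}
 \det(D+L)=\det(D_U+L_U)\det(D_V+L_V)\det(I-\Psi),\qquad\Psi=\tilde\Gamma\,\Phi_U^TN\Phi_V.
\end{align}
By Eq.~(\ref{eq:gain}),
\begin{align}
 \|\Psi x\|_\infty\le\|\Phi_U^TN\Phi_Vx\|_1\le\|N\Phi_Vx\|_1\le\|\Phi_Vx\|_\infty\le\|x\|_\infty.
\end{align}
Thus $\Psi$ has no real eigenvalue greater than one, and $\det(D+L)\ge0$.
Divide by $\prod_{s\notin S}d_s$, let $d_s\to\infty$ for $s\notin S$, and then let $d_s\to0$ for $s\in S$.
This gives $\det L_{SS}\ge0$ for every $S$.

It remains to compute the dimension.
Let $\varphi$ be the polynomial map that sends $L\in\cL(U,V)$ to its admissible principal minors.
These minors determine the distribution and are determined by it.
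By Eq.~(\ref{eq:reduced}), we may compute the generic rank of $\varphi$ with all variables categorical.
A generic $L$ then has no zero entry.
By Lemma~\ref{lem:fiber}, the matrices without zero entries in a fiber of $\varphi$ lie in finitely many diagonal similarity classes.
A diagonal similarity keeps such an $L$ in $\cL(U,V)$ exactly when it is constant on each $R_j$, because the repeated rows or columns must stay equal.
These fibers therefore have dimension $f-1$.
The generic rank of $\varphi$ is
\begin{align}
 |U|q_U+|V|q_V+q_Uq_V+|U||V|-(f-1),
\end{align}
which equals Eq.~(\ref{eq:twodim}).

For fixed $C_U$ and $C_V$, Eq.~(\ref{eq:dominant}) is an affine bijection from $(G_U,G_V,\Gamma,N)$ onto $\cL(U,V)$, and the inequalities define a set with nonempty interior.
No admissible minor vanishes identically, as independent variables show.
Hence all of them are positive on a nonempty open subset of this interior.
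The image of that subset has dimension equal to the generic rank, which proves both dimension statements.
\end{proof}

\section{Limits of the representational flexibility}\label{sec:flex}
We now ask how much further any choice of the parameter matrix can go.
We state the bounds, study how the partitions of different exclusion sets restrict each other, and then count parameters.

\subsection{Dimension of the full model}
Let $\cM$ be the set of all Grassmann distributions that are positive on the admissible patterns and zero elsewhere.
Let $g$ be the number of nonbinary variables.
Define
\begin{align}
 \Delta=\min\sum_{\{j,k\}}\bigl(q_jq_k-2\max(q_j,q_k)\bigr),\qquad
 \kappa=\binom{f-1}{2}-\Bigl\lfloor\frac{(g-1)^2}{4}\Bigr\rfloor.
\end{align}
The minimum is over divisions of the ordinal variables into two groups, and the sum is over pairs in the same group.
In particular, $\Delta=0$ if there are at most two ordinal variables.
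If there is no binary variable, then $\kappa=\lfloor(f-2)^2/4\rfloor$.

\begin{proposition}\label{prop:dimension}
For any collection of categorical and ordinal variables,
\begin{align}
 \dLL-\Delta\;\le\;\dim\cM\;\le\;\dLL-\Delta+\kappa. \label{eq:main}
\end{align}
Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] Suppose that all nonbinary variables have $q_j=m$, and that either they are all ordinal or $m=2$.
Then the upper bound is attained by the parametrization of Proposition~\ref{prop:dominant}, and
\begin{align}
 \dim\cM=fq-f+1+(m-1)^2\lfloor g^2/4\rfloor. \label{eq:exactord}
\end{align}
\item[(ii)] Suppose that all variables are categorical with $q_j\ge3$.
Then $\dim\cM=\dLL$.
The distributions in $\cM$ that belong to no path model, for any order of the variables, form a set of dimension less than $\dLL$.
\end{enumerate}
\end{proposition}

For binary variables alone, Eq.~(\ref{eq:exactord}) is the classical count $f^2-f+1$ of independent principal minors~\cite{Stouffer}.
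The proof of the proposition is given in Sec.~\ref{sec:count}.

\subsection{Compatibility of the partitions}\label{sec:compat}
In this subsection, $K$ has no zero entry and its distribution belongs to $\cM$.
We fix partitions satisfying Eq.~(\ref{eq:Krank}).
Since $0<K_{ss}<1$, the matrices in that equation have rank one and no zero entry.
Transposing $K$ preserves the distribution and exchanges the roles of $\cA_Q$ and $\cB_Q$.

For an ordinal variable, we number its dummy variables $1,\dots,m$, where $m=q_j$.
We write $Q_l=\{l,l+1\}$, and $\cA_l,\cB_l$ for the corresponding parts.

\begin{lemma}\label{lem:nosplit}
If $Q\subseteq R_j$ and $k\ne j$, then $R_k\subseteq\cA_Q$ or $R_k\subseteq\cB_Q$.
For an ordinal variable and $2\le l\le m-1$, one of the following holds:
\begin{align}
 \{l+1,\dots,m\}\subseteq\cA_{l-1}\quad&\text{and}\quad\{1,\dots,l-1\}\subseteq\cA_l, \label{eq:typeA}\\
 \{l+1,\dots,m\}\subseteq\cB_{l-1}\quad&\text{and}\quad\{1,\dots,l-1\}\subseteq\cB_l. \label{eq:typeB}
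\end{align}
\end{lemma}

\begin{proof}
Let $Q$ and $Q'$ be disjoint exclusion sets with flipped sets $F$ and $F'$.
The matrix $H=K-I_{F\cup F'}$ satisfies the rank conditions of both sets.
Indeed, the only diagonal entries in the condition of an exclusion set are its own.

We can choose $r\in Q$ such that $\det H[\{r,t\},\{r,t\}]\ne0$ for every $t\in Q'$.
By Eq.~(\ref{eq:flip}), this minor is, up to sign, the probability that components $r$ and $t$ of $\mathbf{y}^{F\cup F'}$ both equal one.
If the sets belong to different variables, any $r$ works.
If $Q=Q_l$ and $Q'=Q_{l'}$ belong to one ordinal variable, take $r=l+1$ when $l'>l$ and $r=l$ when $l'<l$.
In each case some level realizes the required event.

Suppose that $a\in Q'\cap\cA_Q$ and $b\in Q'\cap\cB_Q$.
If $r\in\cB_{Q'}$, consider the columns $\{r,b\}$.
There, rows $r$ and $a$ are proportional by the condition of $Q$, and rows $a$ and $b$ are proportional by that of $Q'$.
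The principal minor on $\{r,b\}$ vanishes, which is a contradiction.
If $r\in\cA_{Q'}$, the transposed argument makes the minor on $\{r,a\}$ vanish.
Hence $Q'$ lies in a single part.

Since consecutive exclusion sets of an ordinal variable overlap, this proves the first statement.
It also shows that $\{l+1,\dots,m\}$ lies in a single part for $Q_{l-1}$, and $\{1,\dots,l-1\}$ in a single part for $Q_l$.
If $l+1\in\cB_{l-1}$ and $l-1\in\cA_l$, the two rank conditions give
\begin{align}
 K_{l-1,l}K_{l,l+1}=K_{l-1,l+1}K_{ll}=K_{l-1,l+1}(K_{ll}-1),
\end{align}
so $K_{l-1,l+1}=0$, a contradiction.
The other mixed case follows by transposition.
\end{proof}

We say that $l$ has type A in the case of Eq.~(\ref{eq:typeA}), and type B in the case of Eq.~(\ref{eq:typeB}).
For an ordinal variable $j$, let $\alpha_j-2$ and $\beta_j-2$ be the numbers of indices of type A and type B.
Then
\begin{align}
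 \alpha_j+\beta_j=q_j+2,\qquad2\le\alpha_j,\beta_j\le q_j. \label{eq:budget}
\end{align}
For a categorical variable, put $\alpha_j=\beta_j=q_j$.
This difference between the two encodings is the source of the term $\Delta$.

Let $k\ne j$.
We call a consecutive pair $\{s,s+1\}\subseteq R_j$ \emph{row-free} for $k$ if no exclusion set $Q\subseteq R_j$ has both $R_k\subseteq\cA_Q$ and $\{s,s+1\}\subseteq Q\cup\cB_Q$.
We define \emph{column-free} by exchanging $\cA_Q$ and $\cB_Q$.
Let $\rho_{jk}-1$ and $\gamma_{jk}-1$ be the numbers of row-free and column-free pairs.

If a pair is not row-free, Eq.~(\ref{eq:Krank}) gives $K_{t,s+1}/K_{ts}=K_{r,s+1}/K_{rs}$ for all $t\in R_k$, where $r=\max Q$.
Thus the rows of $K_{R_kR_j}$ lie in a space of dimension at most $\rho_{jk}$, determined by $K_{R_jR_j}$ and the partitions.
The same reasoning applies to columns.
Consequently,
\begin{align}
 K_{R_kR_j}\in\mathcal{X}_{kj}\otimes\mathcal{Y}_{jk},\qquad
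 \dim\mathcal{X}_{kj}\le\gamma_{kj},\quad\dim\mathcal{Y}_{jk}\le\rho_{jk}, \label{eq:tensor}
\end{align}
where both spaces depend only on the diagonal blocks and the partitions.

\begin{lemma}\label{lem:free}
Let $i,k\ne j$.
\begin{enumerate}
\item[(a)] We have $\rho_{jk}\le\beta_j$ and $\gamma_{jk}\le\alpha_j$.
\item[(b)] If $\gamma_{ji}>1$ and $\rho_{jk}>1$, then some exclusion set $Q\subseteq R_j$ has $R_i\subseteq\cA_Q$ and $R_k\subseteq\cB_Q$.
In particular, $\min(\rho_{jk},\gamma_{jk})=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a categorical variable, both statements follow from the definitions.
Let $j$ be ordinal.
If $Q_l$ is row-free for $k$, then $R_k\subseteq\cB_l$.
If it is column-free for $i$, then $R_i\subseteq\cA_l$.

For (a), let $t\in R_k$ and suppose that $t\in\cB_l\cap\cB_{l'}$ with $l<l'$.
If both $l+1$ and $l'$ had type A, the rows $l$ and $l'$ would occur in the rank conditions of both $Q_l$ and $Q_{l'}$.
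On these rows, columns $l$ and $l'$ of $K-I_{\{l,l'\}}$ would both be proportional to column $t$.
This would give $\Pr(y_l=y_{l'}=0)=0$, which is false.
Hence some index in $\{l+1,\dots,l'\}$ has type B.
Applying this to successive indices $l$ with $t\in\cB_l$ shows that there are at most $\beta_j-1$ of them.
Therefore $\rho_{jk}\le\beta_j$, and the other bound follows by transposition.

For (b), let $Q_c$ be column-free for $i$ and $Q_r$ row-free for $k$.
By transposition, we may assume that $r\le c$.
Suppose that no exclusion set has the stated property.
We show by induction that $R_k\subseteq\cB_l$ for $r\le l\le c$.
This holds for $l=r$.
If it holds for some $l<c$, then $R_i\subseteq\cB_l$ by our supposition.
Since $Q_c$ is column-free for $i$, it is not contained in $Q_l\cup\cA_l$, so $l+1$ has type B.
Then $Q_r\subseteq Q_{l+1}\cup\cB_{l+1}$.
Since $Q_r$ is row-free for $k$, we obtain $R_k\subseteq\cB_{l+1}$.
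At $l=c$ we have $R_k\subseteq\cB_c$ and $R_i\subseteq\cA_c$, contrary to the supposition.
The last assertion is the case $i=k$.
\end{proof}

We write $j\to k$ if $j\ne k$ and $\rank K_{R_kR_j}\ge2$.
In that case $\rho_{jk}>1$ and $\gamma_{kj}>1$, by Eq.~(\ref{eq:tensor}).
Lemma~\ref{lem:free}(b) then gives $\gamma_{jk}=\rho_{kj}=1$.
The opposite block $K_{R_jR_k}$ is therefore fixed up to one scalar by the diagonal blocks.

\begin{lemma}\label{lem:order}
The relation $\to$ has no directed cycle, so it generates a partial order $\prec$.
If $j\prec k$, then $K_{R_jR_k}$ is a rational function of the diagonal blocks and of the blocks $K_{R_aR_b}$ for the cover relations $a\prec b$.
\end{lemma}

\begin{proof}
Cycles of length two have just been excluded.
Let $h\to i$, and let $Q$ belong to a third variable.
Since $K_{R_iR_h}$ has rank at least two, Eq.~(\ref{eq:Krank}) and Lemma~\ref{lem:nosplit} give
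\begin{align}
 R_i\subseteq\cA_Q\quad\Longrightarrow\quad R_h\subseteq\cA_Q. \label{eq:monotone}
\end{align}
Consider $j_0\to\dots\to j_n$, where $n\ge2$ and $j_0,\dots,j_{n-1}$ are distinct.
By Lemma~\ref{lem:free}(b), some $Q\subseteq R_{j_{n-1}}$ has $R_{j_{n-2}}\subseteq\cA_Q$ and $R_{j_n}\subseteq\cB_Q$.
Repeated use of Eq.~(\ref{eq:monotone}) gives $R_{j_0}\subseteq\cA_Q$.
Hence $j_n\ne j_0$, and there is no cycle.
With $r=\max Q$, we also obtain
\begin{align}
 K_{st}=K_{sr}K_{rt}/K_{rr}\qquad(s\in R_{j_0},\ t\in R_{j_n}).
\end{align}
Every cover relation is an arrow, so the second statement follows by induction along a chain of covers.
\end{proof}

\subsection{Counting the parameters}\label{sec:count}
We first remove the assumption that $K$ has no zero entry, using a device of Hartfiel and Loewy~\cite{HartfielLoewy}; see also~\cite{Chatterjee}.
For a positive vector $z$, the \emph{tilt} of $p$ is the distribution proportional to $p(\mathbf{y})\prod_sz_s^{y_s}$.
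Tilting replaces $L$ by $ZL$, where $Z=\diag(z_s)$, and is a semialgebraic bijection of $\cM$.

\begin{lemma}\label{lem:tilt}
Let $p\in\cM$.
Either the variables split into two nonempty independent groups, or the tilted matrix $K$ has no zero entry for all $z$ in a dense open set of positive vectors.
\end{lemma}

\begin{proof}
Suppose that $K[T,R\setminus T]=O$ for a nonempty proper subset $T$.
By Eq.~(\ref{eq:moments}), $\mathbf{y}_T$ and $\mathbf{y}_{R\setminus T}$ are independent.
Two dummy variables of the same variable have nonzero covariance, so $T$ is a union of sets $R_j$.

Otherwise $K$ is irreducible, and so is $L$, because $K=I-(I+L)^{-1}$.
The tilted matrix is $ZL(I+ZL)^{-1}$.
Its diagonal entries are positive probabilities.
Its other entries are nonzero rational functions of $z$, by Lemma~\ref{lem:walk} with $H=L$ and $T=R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dimension}]
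\emph{Lower bound.}
Take a division of the ordinal variables that attains $\Delta$.
In a path model, place first one group, in forward form and in nonincreasing order of $q_j$.
Place next the categorical variables.
Place last the other group, in backward form and in nondecreasing order of $q_j$.
In Eq.~(\ref{eq:pathdim}), a pair in the same ordinal group contributes $2\max(q_j,q_k)$, and every other pair contributes $q_jq_k$.
This model has dimension $\dLL-\Delta$.

\emph{Reduction for the upper bounds.}
Given a division of the ordinal variables into two groups, put
\begin{align}
 w_{jk}=\begin{cases}
 q_jq_k+1&\text{if $j$ or $k$ is binary},\\
 2\max(q_j,q_k)&\text{if $j$ and $k$ are ordinal and in the same group},\\
 q_jq_k&\text{otherwise}.
 \end{cases}
\end{align}
Since $\binom g2-\lfloor g^2/4\rfloor=\lfloor(g-1)^2/4\rfloor$, the upper bound can be written as
\begin{align}
 \dLL-\Delta+\kappa=q-f+1+\max\sum_{j<k}w_{jk}+\lfloor g^2/4\rfloor, \label{eq:rewrite}
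\end{align}
where the maximum is over the divisions.
All $w_{jk}$ are at least two.
Hence this expression is strictly larger than the sum of its values on two complementary nonempty sets of variables.
The same is true of $\dLL$.
By induction on $f$, the distributions that split into independent groups have dimension strictly below the upper bounds claimed in Eq.~(\ref{eq:main}) and in (ii).

By Lemma~\ref{lem:tilt}, every other distribution is a tilt, with rational $z$, of one whose matrix $K$ has no zero entry.
A semialgebraic set covered by countably many semialgebraic sets of dimension at most $d$ has dimension at most $d$.
It is thus enough to treat matrices without zero entries.
There are finitely many choices of the partitions and of the relation $\to$.
Fix one, and let $\cK$ be the semialgebraic set of matrices $K$ as in Sec.~\ref{sec:compat} that are consistent with it.

\emph{The count.}
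The principal minors of $K_{R_jR_j}$ are determined by the distribution of $\xi_j$.
By Lemma~\ref{lem:fiber}, this block varies in a set of dimension at most $2q_j-1$.
Fix the diagonal blocks, and consider the two off-diagonal blocks of a pair $\{j,k\}$.

If $j\to k$, the block $K_{R_kR_j}$ has at most
\begin{align}
 n_{jk}=\beta_j\alpha_k \label{eq:arrowcount}
\end{align}
free parameters, by Eq.~(\ref{eq:tensor}) and Lemma~\ref{lem:free}(a).
By Lemma~\ref{lem:order}, the opposite block adds at most one parameter if the arrow is a cover relation, and none otherwise.

If the pair has no arrow, both blocks have rank one.
The rank-one matrices in a tensor product of spaces of dimensions $a$ and $b$ form a set of dimension $a+b-1$.
By Lemma~\ref{lem:free}(b), the two blocks together have at most
\begin{align}
 n_{jk}=\max(\rho_{jk},\gamma_{jk})+\max(\rho_{kj},\gamma_{kj})\le q_j+q_k \label{eq:noarrowcount}
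\end{align}
free parameters.
In both cases, $n_{jk}$ is attached to the unordered pair.

Let $\nu$ be the number of cover relations.
We have shown that $\dim\cK\le2q-f+\sum_{j<k}n_{jk}+\nu$.
Diagonal similarity preserves $\cK$ and the distribution, and its orbits in $\cK$ have dimension $q-1$.
The distributions obtained from $\cK$ therefore have dimension at most
\begin{align}
 q-f+1+\sum_{j<k}n_{jk}+\nu. \label{eq:count}
\end{align}

\emph{Upper bound in Eq.~(\ref{eq:main}).}
Arrows join only nonbinary variables, and the cover graph of a partial order has no triangle.
Mantel's theorem~\cite{Mantel} states that a triangle-free graph on $g$ vertices has at most $\lfloor g^2/4\rfloor$ edges.
Hence $\nu\le\lfloor g^2/4\rfloor$.

A pair containing a binary variable has $n_{jk}\le q_j+q_k=q_jq_k+1$.
Every other pair has $n_{jk}\le q_jq_k$.
For two ordinal variables, Eqs.~(\ref{eq:arrowcount}) and (\ref{eq:noarrowcount}), Lemma~\ref{lem:free}(a) and the inequality $a+b\le ab$ for $a,b\ge2$ give
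\begin{align}
 n_{jk}\le\max\{\alpha_j+\alpha_k,\ \beta_j+\beta_k,\ \alpha_j\beta_k,\ \beta_j\alpha_k\}. \label{eq:convex}
\end{align}
Substitute $\beta_j=q_j+2-\alpha_j$ and sum the right-hand side over the ordinal pairs.
The sum is convex in each $\alpha_j\in[2,q_j]$ separately, so its maximum is attained with every $\alpha_j$ at an endpoint.
The choice of endpoints divides the ordinal variables into two groups.
The right-hand side of Eq.~(\ref{eq:convex}) is then $2\max(q_j,q_k)$ within a group and $q_jq_k$ between the groups.
Thus Eq.~(\ref{eq:count}) is at most Eq.~(\ref{eq:rewrite}).

\emph{Statement (i).}
Here $w_{jk}=q_j+q_k$, except that ordinal pairs in different groups add $m^2-2m$.
Since $q+\sum_{j<k}(q_j+q_k)=fq$, Eq.~(\ref{eq:rewrite}) equals the right-hand side of Eq.~(\ref{eq:exactord}).
By Eq.~(\ref{eq:twodim}), this value is attained when the nonbinary variables are divided as evenly as possible between $U$ and $V$.

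\emph{Statement (ii).}
Let $\iota$ be the number of incomparable pairs of $\prec$.
Such a pair has no arrow, so $n_{jk}\le q_j+q_k\le q_jq_k-3$.
Lemma~\ref{lem:poset} gives $\nu\le f-1+2\iota$.
Hence Eq.~(\ref{eq:count}) is at most $\dLL-\iota$.
Together with the lower bound, this gives $\dim\cM=\dLL$.

The value $\dLL$ requires $\iota=0$, that is, a total order.
Consider this case, and let $Q=R_j$.
Consecutive variables in the order are joined by arrows.
The immediate predecessor $i$ of $j$, if any, has $\gamma_{ji}>1$, so $R_i\subseteq\cA_Q$.
The immediate successor $k$, if any, has $\rho_{jk}>1$, so $R_k\subseteq\cB_Q$.
By Eq.~(\ref{eq:monotone}) and its contrapositive, $\cA_Q$ consists of all earlier variables and $\cB_Q$ of all later ones.

Condition on $y_r=1$ for some $r\in R_j$.
By Eq.~(\ref{eq:moments}), the conditional moments are the principal minors of the matrix $(K_{st}-K_{sr}K_{rt}/K_{rr})$.
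This matrix vanishes on $\cA_Q\times\cB_Q$.
Thus the earlier and the later variables are conditionally independent, and this property is preserved by tilting.
It says that the indices with $y_r=1$, listed in the order of their variables, form a Markov chain.
All its transition probabilities are positive, so the distribution belongs to a path model.
\end{proof}

\subsection{Comparison with earlier models}
Table~\ref{table:dimension} lists the dimensions in several settings.
Its second and third rows are the settings of the goodness-of-fit experiment in~\cite{Arai2023}.
Suppose that all $q_j$ equal a fixed $m\ge3$ and that $f\to\infty$.
The ratio of $\dim\cM$ to the dimension of Arai's model then tends to $(m+1)^2/(4m)$ for ordinal variables, and to $m/2$ for categorical variables.

\begin{table}[htbp]
\centering
\caption{Model dimensions. The two-sided and path columns use the best groups and order.}
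\label{table:dimension}
\medskip
\begin{tabular}{l|ccc|c|c}
\hline
variables&Arai&two-sided&path&$\dim\cM$&log-linear\\ \hline
1 categorical, 1 ordinal, 4 values each&11&15&15&15&15\\
5 ordinal, 3 levels&46&52&50&52&50\\
4 ordinal, 5 levels&61&97&96&97&112\\
4 categorical, 5 categories&61&97&112&112&112\\
12 ordinal, 5 levels&565&889&864&889&1104\\
12 categorical, 5 categories&565&889&1104&1104&1104\\ \hline
\end{tabular}
\end{table}

The remaining deficit for ordinal variables can already be seen in the covariances of three variables.

\begin{proposition}\label{prop:rank}
Let $p\in\cM$, and take three ordinal variables with $q_j=m\ge3$.
For at least one of the three pairs, the $m\times m$ cross-covariance matrix of the dummy variables has rank at most $m/2+1$, which is less than $m$.
\end{proposition}

\begin{proof}
Pass to the marginal distribution of the three variables, and suppose that all three ranks exceed $m/2+1$.
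The variables then do not split into independent groups, and a small tilt does not decrease the ranks.
By Lemma~\ref{lem:tilt}, we may assume that $K$ has no zero entry.

Since $\mathrm{Cov}(y_s,y_t)=-K_{st}K_{ts}$, the rank for a pair $\{j,k\}$ is at most the product of the ranks of $K_{R_jR_k}$ and $K_{R_kR_j}$.
Hence every pair has an arrow.
If $j\to k$, the rank is at most $\min(\beta_j,\alpha_k)$, by Eq.~(\ref{eq:tensor}) and Lemma~\ref{lem:free}.
The three arrows contain a path $i\to j\to k$.
Then both $\alpha_j$ and $\beta_j$ exceed $m/2+1$, which contradicts Eq.~(\ref{eq:budget}).
\end{proof}

\section{Conclusion}\label{sec:conclusion}
When no dummy variable is constant, a Grassmann distribution respects the categorical and ordinal encodings exactly when its parameter matrix satisfies one rank condition for each exclusion set.
Allowing these conditions to differ between variables gives a two-sided model that contains Arai's and has an explicit nonnegative parametrization.
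Among distributions positive on all admissible patterns, this model has the largest possible dimension for ordinal variables with a common number of levels.
For categorical variables with at least four categories, the largest dimension is that of the second-order log-linear model, and path models cover all but a set of smaller dimension.

Some questions remain open.
For general mixtures of types and sizes, Eq.~(\ref{eq:main}) determines the dimension only up to $\kappa$.
The inequalities of Proposition~\ref{prop:dominant} lose no dimension, but we do not claim that they describe all of $\cL(U,V)\cap\mathcal{P}_0$.
Finally, we have compared dimensions and not the fit to data, which will depend on the choice of the groups or of the order.

\appendix
\section{Identities for the Grassmann distribution}\label{app:identities}
The following facts are standard~\cite{Borodin,Poinas}, and the identities hold also for signed weights.
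Expanding in principal minors gives
\begin{align}
 \sum_{\mathbf{y}}p(\mathbf{y})\prod_sz_s^{y_s}=\frac{\det(I+ZL)}{\det(I+L)}=\det\bigl(I+(Z-I)K\bigr).
\end{align}
Comparing coefficients in the variables $z_s-1$ yields
\begin{align}
 \mathbb{E}\Bigl[\prod_{s\in S}y_s\Bigr]=\det K_{SS}. \label{eq:moments}
\end{align}
By linearity of the determinant in each row, for any $F\subseteq R$,
\begin{align}
 \mathbb{E}\Bigl[\prod_{s\in S}y^F_s\Bigr]=\det H_{SS},\qquad H=I_F+(I-2I_F)K=(I-2I_F)(K-I_F). \label{eq:flip}
\end{align}
This is the particle--hole transformation.
Conversely, a distribution satisfying Eq.~(\ref{eq:moments}) has $p(\bm{0})=\det(I-K)$.
If this is positive, it is the Grassmann distribution with $\Sigma=I-K$.
Marginal and flipped distributions are therefore Grassmann distributions whenever their zero pattern has positive probability.

\section{Auxiliary lemmas}
The directed graph of a square matrix $H$ has an arc $a\to b$ when $H_{ab}\ne0$, loops included.
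The first two lemmas are familiar from the study of principal minors~\cite{Stouffer,HartfielLoewy}.

\begin{lemma}\label{lem:walk}
Let $T$ be an index set and $Z=\diag(z_t)_{t\in T}$.
The rational function
\[
 H_{ab}-H_{aT}Z(I+H_{TT}Z)^{-1}H_{Tb}
\]
is zero if and only if there is no walk of positive length from $a$ to $b$ with all interior vertices in $T$.
\end{lemma}

\begin{proof}
Its power series is the sum, over such walks, of the products of the entries on the arcs and the factors $-z_t$ at the interior vertices.
If a walk exists, take a shortest one.
Its $i$th interior vertex can be reached from $a$ through $T$ in $i$ steps, and in no smaller positive number of steps.
Its interior vertices therefore determine their own order, and its monomial cannot cancel.
\end{proof}

\begin{lemma}\label{lem:fiber}
The $n\times n$ matrices with no zero entry and with prescribed principal minors form finitely many diagonal similarity classes, each of dimension $n-1$.
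\end{lemma}

\begin{proof}
Only scalar diagonal matrices fix such a matrix under similarity, so each class has dimension $n-1$.
Each class has exactly one member with $H_{1s}=1$ for all $s>1$.
The minors of order at most two determine its diagonal, the entries $H_{s1}$ and the products $H_{st}H_{ts}$.
The minor on $\{1,s,t\}$ then determines $H_{st}H_{t1}+H_{ts}H_{s1}$.
The product of these two terms is also known, which leaves at most two choices for $(H_{st},H_{ts})$.
\end{proof}

\begin{lemma}\label{lem:poset}
A partial order on $f$ elements with $\iota$ incomparable pairs has at most $f-1+2\iota$ cover relations.
\end{lemma}

\begin{proof}
Number the elements $1,\dots,f$ consistently with the order.
Let $\iota^+(j)$ and $\iota^-(j)$ count the later and the earlier elements incomparable with $j$.
Each of these counts sums to $\iota$ over $j$.

For a cover relation $j\prec k$, let $a$ be the number of lower covers of $k$ later than $j$, and let $b$ be the number of upper covers of $j$ earlier than $k$.
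The lower covers of an element are pairwise incomparable, and so are its upper covers.
Hence $a\le\iota^+(j)$ and $b\le\iota^-(k)$.

Cover relations with the same $j$ have distinct values of $b$.
At most $\iota^+(j)+1$ of them therefore have $b\le a$, and there are none for $j=f$.
Cover relations with the same $k$ have distinct values of $a$, so at most $\iota^-(k)$ of them have $a<b$.
Summing over $j$ and $k$ gives the bound.
\end{proof}

\end{document}
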